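# Delay Without Redesign: Additive Black-Box Reductions for Contextual Learning via Exact Feedback Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

A queue for each arm lets any stochastic bandit algorithm tolerate delayed feedback at an additive cost in regret. Queues fail when contexts do not repeat, and the general reduction available in that case has a multiplicative cost. We give an additive reduction for every learner with $K$ actions and i.i.d. contexts, under bandit or partial-monitoring feedback. Feedback-Sharing Replay (`FSR`) couples the delayed interaction with an undelayed run of the learner, whose trajectory law is preserved exactly. If that run has regret $R(T)$ and the delays are at most $D$, the delayed regret is at most $R(T)+2K(D+1+\ln 3T)$. The delays may depend on the outcomes, and $D$ need not be known. For oblivious delays with at most $\sigma$ outstanding observations, we obtain $\lambda R(T)+(\sigma+1)\bigl(1+K\ln\frac{\lambda}{\lambda-1}\bigr)$ for every $\lambda>1$. A matching lower bound shows that, under constant delay $D$, the optimal additive term is $\Theta(D+KD/\lambda)$ for $2\le\lambda\le(D+1)/32$. We also show that every algorithm for tabular episodic reinforcement learning tolerates delayed trajectories, at a factor of three in regret plus a term linear in the delay.

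## 1 Introduction

Recommendation, advertising and clinical systems must keep acting while the outcomes of earlier decisions are pending. Most learning algorithms, however, are analyzed under immediate feedback. A black-box reduction addresses this mismatch for all algorithms at once. It wraps an unmodified *base algorithm* and transfers its guarantees to the delayed problem.

Joulani, György and Szepesvári (2013) gave two such reductions. The first, BOLD, runs several copies of the base algorithm. Under delay $D$ it turns a concave regret bound $f(T)$ into $(D+1)f(T/(D+1))$, so $\sqrt T$ becomes $\sqrt{(D+1)T}$. The second, QPM-D, applies to stochastic problems without side information. It feeds a single copy from one queue per action and adds only $O(KD)$ to the regret. In their table of results, the entry for stochastic partial monitoring *with* side information is empty. Howson, Pike-Burke and Filippi (2023a) later observed that queues do not readily extend to reinforcement learning either. We ask whether additive reductions exist in these two settings.

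Contexts create a real obstruction. A queue for each context is useless if no context appears twice. A queue for each action is biased, because its contexts were selected by earlier policies. Rejection sampling from uniform exploration removes the bias, but it requires $K$ exploration rounds, on average, for every simulated step.

Our starting point is an idea of Wen (2026), developed for A/B/n testing. Adaptive policies can share physical outcomes, each keeping its standalone law, if their complete context–action laws are coupled. The coupling is implementable because the unknown context distribution cancels from all density ratios. We use this idea to share outcomes *across time*, between a deployed learner and a simulated undelayed one.

Sharing across time raises a second difficulty. An outcome must be collected before the policy that will use it has been computed. We therefore build a reserve by uniform exploration and let the base algorithm draw on it. The deployed learner then replays the base algorithm's past policies, which replaces exactly what was withdrawn. A Poisson representation makes this replacement precise. The reserve is paid for once, and all remaining regret is charged to the base algorithm.

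**Contributions.**

1. We introduce `FSR` and prove that it supplies an arbitrary history-dependent base algorithm with an exact undelayed trajectory (Theorem 5.1). No structure is imposed on contexts, signals or rewards.
2. We transfer regret instance by instance. Theorem 5.2 treats oblivious delays, which may be unbounded or infinite. Theorem 5.3 treats outcome-dependent delays and has coefficient one on the base regret. These results fill the empty entry above for i.i.d. side information.
3. We prove a matching lower bound on the trade-off between multiplicative and additive overhead (Theorem 5.4). We also note that no additive reduction exists for arbitrary context sequences.
4. We give a reduction with polynomial overhead for every algorithm in tabular episodic MDPs (Theorem 5.5).

## 2 Related literature

**Black-box reductions for delayed feedback.** BOLD extends a construction of Weinberger and Ordentlich (2002). The queue method of Joulani et al. (2013) is the closest predecessor of our results. Those authors note that a finite set of contexts can be handled one context at a time. Mandel et al. (2015) add heuristics and prior data to the method, and Howson et al. (2024) extend it to cooperating agents. Both work without contexts. Yang et al. (2023) cover contextual and episodic problems, but pay a delay penalty for each batch of the base algorithm, so that algorithm must have few batches. Ryabchenko et al. (2026) give a reduction for online convex optimization.

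**Additive penalties for particular algorithms.** Such penalties are known for policy elimination (Dudík et al., 2011), generalized linear bandits (Howson et al., 2023b), linear bandits (Schlisselberg et al., 2026) and optimistic model-based reinforcement learning (Howson et al., 2023a). These analyses use the structure of a model or an algorithm, and some obtain a penalty independent of $K$. Our bounds compare with the actual regret of any base algorithm on the given instance. At that level of generality, Theorem 5.4 shows that the factor $K$ is necessary.

**Exact feedback sharing and replay.** Wen (2026) maximally couples concurrent policies along a tree, with all rewards available within the round. We take two ideas from that work. One is the coupling of complete context–action laws through policy probabilities alone. The other is the accounting for residual sampling: a branch entered with probability $\delta$ and lasting $1/\delta$ trials on average costs one trial in expectation. Li et al. (2011) simulate a contextual learner from a uniformly randomized log. Mandel et al. (2016) use queues and rejection sampling to evaluate reinforcement learners offline. In both works the log is given, so the regret of collecting it plays no role.

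**Poisson couplings and other tools.** Our representation of an adaptive trajectory is the soft-local-time construction of Popov and Teixeira (2015). Angel and Spinka (2019) use a related Poisson coupling for families of distributions. Here the intensity is unknown, and the learner generates the Poisson process through its own delayed interaction. Section 5.4 also uses known sets and geometrically growing epochs (Kearns and Singh, 2002; Jaksch et al., 2010). The lower bound combines pointer chasing (see Nisan and Wigderson, 1993) with additive secret sharing.

## 3 Problem formulation

### 3.1 Stochastic contextual environment

There are $K\ge2$ actions. The context space $\mathcal X$ and the signal space $\mathcal Y$ are standard Borel. In round $t$ the learner sees $X_t$, chooses $A_t$ and generates a signal $Y_t$. We call $W_t=(X_t,A_t,Y_t)$ the *record* of the round, and write $\mathcal W$ for the space of records.

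**Assumption 3.1 (Stationary environment).** Contexts $X_t\sim P_X$ and signals $Y_t\sim Q(\cdot\mid X_t,A_t)$ are generated with fresh independent randomness in every round. The mean reward is $\mu(X_t,A_t)\in[0,1]$. The objects $P_X$, $Q$ and $\mu$ are unknown.

In a contextual bandit, the signal is the reward. In partial monitoring, the reward may remain hidden.

### 3.2 Base algorithm and regret

A policy is a kernel $\pi(a\mid x)$. Its one-round regret is

$$
r(\pi):=\int\Bigl(\max_a\mu(x,a)-\sum_a\pi(a\mid x)\mu(x,a)\Bigr)P_X(dx)\in[0,1].
$$

At its $n$-th step, the base algorithm uses a policy $\pi_n$ that depends measurably on a random seed and on its first $n-1$ records. In a *standalone run*, it receives each record immediately. Define

$$
R(T):=\mathbb E\sum_{n=1}^T r(\pi_n),\qquad \mathrm{Reg}(T):=\mathbb E\sum_{t=1}^T r(q_t).
$$

The first expectation refers to the standalone run. In the second, $q_t$ is the policy used by the delayed learner in round $t$, in the same environment.

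### 3.3 Delays

The signal $Y_t$ is delivered, with its time stamp, at the end of round $t+d_t$, where $d_t\in\{0,1,\dots,\infty\}$. Set

$$
\sigma_T:=\max_{t\le T}\#\{s<t:s+d_s\ge t\},\qquad D_T:=\max_{t\le T}\min\{d_t,T-t\}.
$$

Both are at most $D$ if all delays are at most $D$.

Delays are *oblivious* if the sequence $(d_t)$ is independent of the randomness of the environment and the learner. They are *adaptive* if an adversary who sees the whole past decides, after each round, which pending signals to deliver. Adaptive delays may depend on contexts, actions and rewards.

### 3.4 Operational access

**Assumption 3.2 (Policy access).** The reduction can evaluate a current or past base policy at a context without updating the base algorithm. It can also update the base algorithm with a supplied record.

This holds whenever the algorithm's state can be copied. After the seed is fixed, a policy is evaluated by asking a copy for its action.

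## 4 Feedback-Sharing Replay

### 4.1 Record laws and the shared tape

Let $\rho(dx,a,dy):=P_X(dx)Q(dy\mid x,a)$, a measure of total mass $K$. View a policy as the function $\pi(w):=\pi(a\mid x)$ of $w=(x,a,y)$. A record generated by $\pi$ then has law

$$
\nu_\pi(dw)=\pi(w)\rho(dw).
$$

Thus every record law has a known density with respect to one unknown measure. The uniform policy $\bar\pi$ is the constant function $1/K$.

A *tape* is a Poisson process on $\mathcal W\times(0,\infty)$ with intensity $\rho\otimes du$. We call the second coordinate of a point its height. Suppose that a curve over $\mathcal W$ is raised by multiples of $\pi$ until it meets a point. The record at that point has law $\nu_\pi$, and the multiple is an independent $\mathrm{Exp}(1)$ variable (Lemma A.1).

Conversely, a real record and an artificial exponential variable can be used to *write* a piece of tape. `FSR` writes the tape below a curve $F$. The base algorithm reads the same tape, generally in another order, below a curve $G\le F$.

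### 4.2 Ledger implementation

For a finite combination $g=\sum_n c_n\pi_n$ with $c_n\ge0$, put $|g|:=\sum_n c_n$ and $r(g):=\sum_n c_nr(\pi_n)$. Then $0\le g\le|g|$ pointwise, and $g/|g|$ is a policy if $|g|>0$. Combinations are stored as lists of coefficients.

Besides $F$ and $G$, the algorithm maintains four objects:

- a store of written points;
- a number $b$, the height of the reserve;
- a combination $L$, the *ledger*, which lists what has been read and awaits replay;
- a combination $B_s$, the *ticket*, for each round $s$ that is *open*, meaning played but not yet written.

**Algorithm 1 (`FSR`).** Start with an empty store, $F=G=L=0$, $b=0$ and $n=1$. In round $t$:

1. **Read.** Raise $G$ and $L$ together, continuously, by multiples of $\pi_n$ until $|L|+\sum_{s\text{ open}}|B_s|=b$. Whenever $G(w)$ reaches the height of an unread stored point $(w,u)$, even at the last instant, hand $w$ to the base algorithm, increase $n$ and continue with the new policy.
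2. **Play.** The schedule selects a policy $q_t$ and a ticket $B_t$. Subtract $B_t$ from $L$ and play $A_t\sim q_t(\cdot\mid X_t)$.
3. **Write.** The schedule closes some delivered rounds. For each such round $s$, it specifies a part $B'_s$ of $B_s$ and a number $e_s\ge0$. Update
$$
F\leftarrow F+B'_s+e_s\bar\pi,\qquad L\leftarrow L+B_s-B'_s,\qquad b\leftarrow b+e_s/K.
$$
Unless the schedule discards the record, store the point $(W_s,F(W_s))$.

Over $T$ rounds, at most $T$ base policies are evaluated, each on at most $T$ contexts.

### 4.3 Two schedules and when they help

Let $E_1,E_2,\dots$ be independent $\mathrm{Exp}(1)$ variables drawn by the learner. The schedules differ in when $E_t$ is used.

**`FSR.LATE`, with parameter $\ell>0$.** A round closes when its signal is delivered, with ties broken by index. Only then is $E_t$ used.

- If $|L|\ge\ell$, round $t$ is a *replay round*. Set $q_t=L/|L|$ and $B_t=\ell q_t$. On closing, use $B'_t=\min\{E_t,\ell\}q_t$ and $e_t=0$, and discard the record if $E_t>\ell$.
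- Otherwise it is a *stocking round*. Set $q_t=\bar\pi$, $B_t=B'_t=0$ and $e_t=E_t$.

**`FSR.EARLY`.** Rounds close in order of play, as soon as the deliveries permit. No record is discarded, and $B'_t=B_t$.

- If $E_t\le|L|$, set $q_t=L/|L|$, $B_t=E_tq_t$ and $e_t=0$.
- Otherwise set $q_t=\bar\pi$, $B_t=L$ and $e_t=E_t-|L|$.

The first schedule suits heavy-tailed delays and lost signals, because a missing signal holds up only one ticket. The second suits outcome-dependent delays, because the order of writing does not depend on the order of delivery.

## 5 Exactness and the price of delay

Assumptions 3.1 and 3.2 are in force in Sections 5.1 and 5.2.

### 5.1 Exact trajectories

**Theorem 5.1 (Exact simulation).** Run `FSR.LATE` under oblivious delays, or `FSR.EARLY` under adaptive delays. The run can be coupled with a standalone run of the base algorithm so that, almost surely and at all times, the records handed to the base algorithm form an initial segment of the standalone trajectory.

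The base policies may change arbitrarily from one step to the next. No stability condition is needed.

### 5.2 Regret transfer

**Theorem 5.2 (Oblivious delays).** Let $\lambda>1$ and $\ell=\ln\frac{\lambda}{\lambda-1}$. For every base algorithm, environment and horizon, `FSR.LATE` satisfies

$$
\mathrm{Reg}(T)\le\lambda R(T)+(\mathbb E\sigma_T+1)\Bigl(1+K\ln\frac{\lambda}{\lambda-1}\Bigr).
\tag{1}
$$

In particular, $\lambda=1+1/T$ gives

$$
\mathrm{Reg}(T)\le R(T)+1+(\mathbb E\sigma_T+1)\bigl(1+K\ln(T+1)\bigr).
$$

Up to the logarithm, the last bound has the form of the QPM-D guarantee, now with an arbitrary context space. For i.i.d. delays, $\mathbb E\sigma_T=O(\mathbb E d_1+\log T)$ (Joulani et al., 2013).

Other choices of $\lambda$ preserve finer guarantees when the delays are at most $D$. With $\lambda=2$, bounded regret remains bounded. With $\lambda=1+1/\ln T$, the additive term is $O(K(D+1)\log\log T)$, so the leading constant of a logarithmic regret bound is unchanged.

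**Theorem 5.3 (Adaptive delays).** For every base algorithm, environment and horizon, `FSR.EARLY` satisfies

$$
\mathrm{Reg}(T)\le R(T)+2K\bigl(\mathbb ED_T+1+\ln 3T\bigr).
\tag{2}
$$

Suppose further that all delays are at most $D$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for every $t\le T$, the base algorithm has completed at least

$$
t-8K\bigl(D+1+\ln(6T/\delta)\bigr)
\tag{3}
$$

steps when round $t$ is played.

This schedule has no parameters. Together with Theorem 5.1, the bound (3) also transfers sample-complexity guarantees, with an additive number of extra rounds.

### 5.3 The optimal trade-off and its scope

**Theorem 5.4 (Lower bound).** Let $K\ge2$ and $1\le\lambda\le(D+1)/32$, and put

$$
T_0:=(D+1)\max\Bigl\{1,\Bigl\lfloor\frac{K}{256\lambda}\Bigr\rfloor\Bigr\}.
$$

There are a finite class of $K$-action contextual bandits with rewards in $[0,1]$, and a base algorithm, with the following property. For every learner facing the constant delay $D$, some instance in the class satisfies

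$$
\mathrm{Reg}(T)\ge\lambda R(T)+T_0/32\qquad\text{for all }T\ge T_0.
$$

The learner may know the class, the delay and the base algorithm. The bound therefore applies to all reductions, whether or not they simulate exactly.

For $\lambda\ge2$, the additive term in (1) is at most $(D+1)(1+2K/\lambda)$. Hence the optimal additive term is

$$
\Theta(D+KD/\lambda)\qquad\text{for }2\le\lambda\le(D+1)/32\text{ and }T\ge T_0.
$$

For $\lambda=1$, the bound (2) is optimal up to a constant whenever $T\ge T_0$ and $D\ge\max\{31,\ln T\}$. We do not know whether its $K\ln T$ term is necessary for smaller delays.

Some assumption on the contexts is unavoidable, as the repetition argument of Weinberger and Ordentlich (2002) shows. Take two actions and reward $\mathbf 1\{a=f(x)\}$, with $f$ uniformly random. Present each of $N$ contexts $D+1$ times in a row. An undelayed learner that guesses once per context has expected regret $N/2$, while every delayed learner has expected regret $N(D+1)/2$. Any factor $\lambda<D+1$ then forces an additive term linear in $T$.

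### 5.4 Tabular reinforcement learning

Consider an episodic MDP with $S$ states, $K$ actions, horizon $H$, a fixed initial state and rewards in $[0,1]$. Each *cell* $z=(h,s,a)$ has an unknown law for its outcome, which consists of the reward and the next state. A round is now an episode. The learner commits to a policy, and the entire trajectory is delayed. Define $R(T)$ and $\mathrm{Reg}(T)$ as before, with $r(\pi)=V^*-V^\pi\in[0,H]$.

Treating whole trajectories as records would replace $K$ by $K^H$. To avoid this, we split each trajectory law in two. The part that stays within well-sampled cells is simulated from stored transitions. The residual part is sampled from the environment by rejection.

Put $\iota:=\ln(6HSKT)$ and $M:=\lceil600\iota\rceil$. Keep a first-in-first-out queue for each cell. Let $N_n(z)$ count the visits to $z$ in the first $n$ trajectories handed to the base algorithm. Steps are grouped into epochs. If the current epoch began after step $m$, the cells *covered* at step $n$ are

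$$
\mathcal C_n:=\bigl\{z:N_m(z)\ge M,\ \ N_{n-1}(z)\le\tfrac54N_m(z)\bigr\}.
$$

**Algorithm 2 (`FSR.MDP`).** Start with $m=0$. At base step $n$:

1. **Draft.** Simulate $\pi_n$, removing an outcome from the queue of each visited cell. Abort on reaching a cell outside $\mathcal C_n$. If the draft finishes, hand it to the base algorithm and proceed to step $n+1$.
2. **Search.** After an abort, play $\pi_n$ until an examined episode visits a cell outside $\mathcal C_n$. Hand that episode to the base algorithm.
3. **Restock.** Play the uniform mixture of $\pi_{m+1},\dots,\pi_n$, drawing one component per episode, until $2(n-m)$ episodes have been examined. Append their outcomes to the queues. Set $m\leftarrow n$ and proceed to step $n+1$.

Searching and restocking are the *phases* of real play. Each phase examines only its own episodes and discards those left unexamined. Episodes are examined in order of delivery under oblivious delays, and in order of play under adaptive delays. If a draft finds the queue of a covered cell empty, the algorithm *fails* and plays arbitrarily from then on.

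**Theorem 5.5 (Tabular MDPs).** Let $\Lambda=\sigma_T$ for oblivious delays and $\Lambda=D_T$ for adaptive delays. For every base algorithm and every MDP, `FSR.MDP` satisfies

$$
\mathrm{Reg}(T)\le3R(T)+H+1210\,H^2SK\,\iota\;\mathbb E\Lambda .
$$

For i.i.d. delays, the additive term agrees up to logarithms with the $H^2SK\,\mathbb Ed_1$ term that Howson et al. (2023a) prove for optimistic model-based algorithms. Here the base algorithm may equally be model-free, Bayesian or gradient-based. We do not claim that the factor three or the dependence on $H$, $S$ and $K$ is optimal.

## Appendix A. Coupling preliminaries

A *probe* $(q,c)$ of a tape $\eta$ consists of a policy $q$ and a cap $c\in(0,\infty]$. Let

$$
\xi:=\min\{u/q(w):(w,u)\in\eta,\ q(w)>0\},
$$

and let $w^*$ be the record attaining the minimum. The *output* of the probe is $(\xi,w^*)$ if $\xi\le c$, and is empty otherwise. Its *increment* is $g:=\min\{\xi,c\}\,q$. Its *remainder* is

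$$
\eta':=\{(w,u-g(w)):(w,u)\in\eta,\ u>g(w)\}.
$$

The following lemma is the basic soft-local-time property (Popov and Teixeira, 2015, Section 4), with a cap added.

**Lemma A.1 (Probing a tape).** The pair $(\xi,w^*)$ has law $\mathrm{Exp}(1)\otimes\nu_q$. The remainder is a tape independent of the output.

*Proof.* The points with $q(w)=0$ are independent of the others and are left unchanged. The map $(w,u)\mapsto(u/q(w),w)$ sends the other points to a Poisson process with intensity $ds\otimes\nu_q$. This is a rate-one Poisson process with i.i.d. marks, and $(\xi,w^*)$ is its first arrival. By the strong Markov property at the stopping time $\min\{\xi,c\}$, the later arrivals, shifted back, form a copy of the process that is independent of the output. Inverting the map proves the claim. ∎

Now apply probes in sequence, each to the remainder of the previous one. Allow each probe to depend on earlier outputs and on randomness independent of the tape. Induction gives two facts.

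**(P1)** Given the past, the current remainder is a tape. The next output therefore has the law in Lemma A.1.

**(P2)** The nonempty outputs so far correspond exactly to the points of $\eta$ on or below the sum of the increments. The height of each such point equals the value of that sum, at its record, just after its probe.

## Appendix B. Proof of exactness

*Proof of Theorem 5.1.*

**Step 1: Writing has the law of probing.** For `FSR.LATE`, condition on the delays. Rounds then close in a deterministic order. Associate the probe $(q_s,\ell)$ with a replay round and the probe $(\bar\pi,\infty)$ with a stocking round. Take the output to be $(E_s,W_s)$, or empty if the record is discarded.

The probe of round $s$ is determined by the base seed and by outputs written before $s$ was played. The pair $(E_s,W_s)$ is generated with fresh randomness, on which the state of the algorithm does not depend until $s$ closes. Given the seed and all previously written outputs, this pair therefore has law $\mathrm{Exp}(1)\otimes\nu_{q_s}$.

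For `FSR.EARLY`, take the rounds in order of play. Associate with round $t$ the probe $(L/|L|,|L|)$, where $L$ is the ledger before the Play step. Its output is $(E_t,W_t)$ if $E_t\le|L|$. Otherwise its output is empty, and it is followed by the probe $(\bar\pi,\infty)$ with output $(e_t,W_t)$. The first probe is omitted if $|L|=0$. By memorylessness, these outputs have the laws in Lemma A.1 given the entire past, including the adversary's decisions.

In both cases the increments of round $s$ sum to $B'_s+e_s\bar\pi$. By (P1), the evolution of the state has the same law if all outputs are obtained by probing a single tape $\eta$, independent of the base seed. We work with this version. By (P2), the store always consists of exactly the points of $\eta$ on or below $F$.

**Step 2: Reading stays within the written region.** The updates preserve the identities

$$
G=L+\sum_{s\text{ open}}B_s+\sum_{s\text{ closed}}B'_s,\qquad F=b+\sum_{s\text{ closed}}B'_s,
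\tag{4}
$$

the first of which holds coefficientwise. They also preserve the inequality $|L|+\sum_{s\text{ open}}|B_s|\le b$. Indeed, Read stops at equality, Play changes neither side, and Write can only lower the left side and raise the right side. Since $g\le|g|$ pointwise for every combination $g$, at all times

$$
0\le F-G=b-L-\sum_{s\text{ open}}B_s\le b.
\tag{5}
$$

**Step 3: The reference run.** Starting again from the same tape $\eta$ and the same seed, run the base algorithm by applying the probes $(\pi_n,\infty)$ for $n=1,2,\dots$. Denote the outputs by $(\xi_n,\widetilde W_n)$. By (P1), the sequence $(\widetilde W_n)$ is a standalone trajectory, and $\xi_n\sim\mathrm{Exp}(1)$ is independent of $\pi_n$.

The reference run raises a curve by multiples of the current base policy, and changes policy whenever the curve meets a point of $\eta$. The Read step does the same, with pauses, using the stored points. By (5) and Step 1, every point of $\eta$ that $G$ meets has already been stored. The two procedures therefore meet the same points in the same order. ∎

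## Appendix C. Proofs of the regret bounds

Define $B'_t$ and $e_t$ by the schedule's formulas for all $t\le T$, including rounds that are still open. Let $G_T$ be the value of $G$ after round $T$. By (4), $\sum_{t\le T}B'_t\le G_T$ coefficientwise.

At most $T-1$ points are stored before the last Read step. In the coupling of Appendix B we therefore have $G_T\le\sum_{n\le T}\xi_n\pi_n$ coefficientwise. Since $r(\pi_n)\ge0$ and $\xi_n$ is independent of $\pi_n$ with mean one,

$$
\mathbb E\sum_{t\le T}r(B'_t)\le\mathbb E\,r(G_T)\le\sum_{n\le T}\mathbb E[\xi_nr(\pi_n)]=R(T).
\tag{6}
$$

*Proof of Theorem 5.2.* The variable $E_t$ is independent of $q_t$ and of the type of round $t$. Moreover, $\mathbb E\min\{E_t,\ell\}=1-e^{-\ell}=1/\lambda$. By (6),

$$
\mathbb E\sum_{t\le T,\ t\text{ replay}}r(q_t)=\lambda\,\mathbb E\sum_{t\le T}r(B'_t)\le\lambda R(T).
$$

Each stocking round costs at most one, so it remains to count these rounds. Condition on the delays, and let $t\le T$ be the last stocking round. After its Read step, $|L|<\ell$ and at most $\sigma_T$ rounds are open. Hence $b<\ell(\sigma_T+1)$.

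At that time, $Kb$ is the sum of the variables $E_s$ over the closed stocking rounds. In order of closing, these variables form an initial segment of an i.i.d. $\mathrm{Exp}(1)$ sequence. Their number is at most the number of partial sums of that sequence below $K\ell(\sigma_T+1)$, which is Poisson with mean $K\ell(\sigma_T+1)$.

The other stocking rounds are round $t$ itself and at most $\sigma_T$ open rounds. The expected total is thus at most $(\sigma_T+1)(1+K\ell)$. Averaging over the delays gives (1). The second bound follows from $R(T)\le T$. ∎

*Proof of Theorem 5.3.*

**Regret decomposition.** Condition on the past before $E_t$ is drawn. Put $c=|L|$ and $q=L/|L|$, with $q$ arbitrary if $c=0$. We have $\mathbb E\min\{E_t,c\}=1-e^{-c}$ and $\mathbb E(E_t-c)_+=e^{-c}$. Hence $r(q_t)$ and $r(B_t)+e_tr(\bar\pi)$ have the same conditional mean,

$$
(1-e^{-c})\,r(q)+e^{-c}\,r(\bar\pi).
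$$

Write $\bar b_t:=\sum_{s\le t}e_s/K$. Then (6) gives

$$
\mathrm{Reg}(T)\le R(T)+K\,\mathbb E\bar b_T.
\tag{7}
$$

**Size of the reserve.** Let $t\le T$ be the last round with $e_t>0$. It exists because $e_1>0$. Suppose that exactly the rounds $1,\dots,j$ are closed when round $t$ starts. If $j+1<t$, the signal of round $j+1$ is still pending. In all cases, therefore, $t-j\le D_T+1$.

Since $e_t>0$, the ticket $B_t$ takes the whole ledger. The stopping rule of Read then gives $\sum_{j<s\le t}|B_s|=\bar b_j$. Using $|B_s|+e_s=E_s$, we obtain

$$
\bar b_T=\bar b_j+\sum_{j<s\le t}\frac{e_s}{K}\le\sum_{j<s\le t}E_s\le2(D_T+1)+Z,
\tag{8}
$$

where $Z$ is the maximum of $\sum_{s\in I}(E_s-2)$ over the nonempty intervals $I\subseteq\{1,\dots,T\}$. Since $\mathbb Ee^{(E_s-2)/2}=2/e$,

$$
\mathbb Ee^{Z/2}\le T\sum_{k\ge1}(2/e)^k\le3T.
\tag{9}
$$

Jensen's inequality gives $\mathbb EZ\le2\ln3T$. Together with (7) and (8), this proves (2).

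**Progress of the base algorithm.** Put $\beta:=2(D+1+\ln(6T/\delta))$. By (8), (9) and Markov's inequality, $\bar b_T\le\beta$ with probability at least $1-\delta/2$.

Let $\eta_n$ be the remainder after $n$ probes of the reference run. The number of its points with height at most $\beta$ is Poisson with mean $K\beta$. This number exceeds $3K\beta$ with probability at most $e^{(e-4)K\beta}\le\delta/(2T)$. Take a union bound over $n\le T$, and assume that none of the exceptional events occurs.

Suppose that $n$ points have been read when round $t$ is played. By (5), every stored point $(w,u)$ satisfies

$$
u\le G(w)+\beta\le\sum_{i\le n+1}\xi_i\pi_i(w)+\beta.
$$

An unread stored point is therefore either the $(n+1)$-th reference point or corresponds to a point of $\eta_{n+1}$ with height at most $\beta$. The store has at least $t-1-D$ points, so

$$
n\ge t-D-2-3K\beta\ge t-4K\beta.
$$

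This is (3). ∎

## Appendix D. Proof of the lower bound

*Proof of Theorem 5.4.* Identify the actions with $\mathbb Z_K$. First suppose that $n:=\lfloor K/(256\lambda)\rfloor\ge1$. Put $m=2n$ and $p=32\lambda/(D+1)\le1$. Then $T_0=n(D+1)$ and $pT_0\le K/8$.

**The class.** Contexts are uniform on a set $\mathcal X$ of size $8T_0$. An instance is specified by elements $k_{ij}\in\mathbb Z_K$ for $1\le i<j\le m$, and by functions $f_1,\dots,f_m:\mathcal X\to\mathbb Z_K$. Define actions, a target function and *messages* by

$$
a_j:=\sum_{i<j}k_{ij},\qquad f:=\sum_{i\le m}f_i,\qquad M_i:=\bigl(i,(k_{ij})_{j>i},f_i\bigr).
$$

Each round is independently *live* with probability $p$. A live round with action $a$ emits the set $\{M_i:a_i=a\}$. Any other round emits the empty set. Fix an injection $\phi$ from the finitely many possible sets of messages into $[0,1/4)$. The reward is

$$
\tfrac14+\tfrac12\mathbf 1\{a=f(x)\}+\varepsilon\,\phi(\text{emitted set}),
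$$

where $\varepsilon$ is an independent uniform sign. The reward lies in $[0,1]$. Apart from the sign, it reveals exactly the indicator and the emitted set. Every action other than $f(x)$ has gap $1/2$.

**The base algorithm.** We have $a_1=0$, and $a_j$ is determined by $M_1,\dots,M_{j-1}$. For $j=1,\dots,m$, the base algorithm plays $a_j$ until a round emits $M_j$. Afterwards it follows $f$. On every instance and at every horizon,

$$
R(T)\le\frac{m}{2p}=\frac{T_0}{32\lambda}.
\tag{10}
$$

**Delay prevents collecting all messages.** Draw the instance uniformly, and divide the first $T_0$ rounds into $n$ blocks of length $D+1$. No signal can be used within its own block. We strengthen the learner by delivering all signals of a block at its end.

Call $j$ *lucky* if $M_j$ is first emitted in a block at whose start some $M_i$ with $i<j$ has not yet been emitted. Index $1$ is never lucky. We claim that, for $j\ge2$,

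$$
\Pr(j\text{ is lucky})\le pT_0/K\le1/8.
\tag{11}
$$

Generate the instance as follows. First draw $a_j$ uniformly, along with all variables other than $(k_{ij})_{i<j}$. Draw each $k_{ij}$ only when $M_i$ is first delivered. As long as one of $M_1,\dots,M_{j-1}$ remains undelivered, these draws are independent and uniform. This is because any proper subset of the $k_{ij}$ is independent of their sum.

Consider a second experiment in which all the $k_{ij}$ are drawn independently of $a_j$, and $M_j$ is never emitted. Couple the two experiments using the same draws. Their actions agree through the first block in which either a live round plays $a_j$ or the last of $M_1,\dots,M_{j-1}$ is emitted. Thus, if $j$ is lucky, some live round of the second experiment plays $a_j$. In that experiment $a_j$ is independent of all actions and of which rounds are live. A union bound over rounds proves (11).

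Two indices that are not lucky cannot have their messages first emitted in the same block. If all $2n$ messages are emitted within $n$ blocks, at least $n$ indices are therefore lucky. By (11) and Markov's inequality,

$$
\Pr(\text{all messages are emitted by round }T_0)\le\frac{2n/8}{n}=\frac14.
\tag{12}
$$

**Regret.** Any proper subset of $f_1,\dots,f_m$ is independent of $f$. By the same deferred sampling, we can couple the true experiment with one in which $f$ is uniform and independent of all messages. The two agree until all messages have been delivered.

In the modified experiment, the learner is correct on a previously unseen context with probability $1/K\le1/2$. The context of a round $t\le T_0$ has appeared before with probability at most $1/8$. By (12), in the true experiment,

$$
\Pr\bigl(A_t\ne f(X_t)\bigr)\ge1-\tfrac14-\tfrac12-\tfrac18=\tfrac18.
$$

Some instance therefore has $\mathrm{Reg}(T_0)\ge T_0/16$. Regret is nondecreasing in the horizon, so (10) gives the theorem in this case.

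**The case $K<256\lambda$.** Here $T_0=D+1$. Use a single context, an unknown $f\in\mathbb Z_K$, and the same reward formula with every round emitting $f$. A base algorithm learns $f$ in one round, so $\lambda R(T)\le\lambda/2\le T_0/64$. A delayed learner chooses its first $T_0$ actions without feedback. Its regret, averaged over a uniform $f$, is at least $T_0/4$. ∎

## Appendix E. Proof for tabular reinforcement learning

We use a standard concentration bound. Let $Z_k$ be a running sum of indicators, and let $g_k$ be the running sum of their conditional means. For every real $\theta$, the process $\exp(\theta Z_k-(e^\theta-1)g_k)$ is a nonnegative supermartingale. Apply Ville's inequality with $\theta=\pm1/10$. Each of the statements

$$
Z_k\le1.1g_k+10\iota\ \text{ for all }k,\qquad\qquad Z_k\ge0.9g_k-10\iota\ \text{ for all }k
\tag{13}
$$

then fails with probability at most $e^{-\iota}$.

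*Proof of Theorem 5.5.*

**Step 1: Removing the delays.** Each phase plays a single policy. In order of examination, its episodes are i.i.d. draws from that policy, given the past. This is immediate for the order of play. For the order of delivery, it follows by conditioning on the oblivious delays. The examined episodes can therefore be coupled to an initial segment of an undelayed execution of Algorithm 2.

Consider the start of the last round that a phase plays within the horizon. The phase still needs at least one more episode, and at most $\Lambda$ of its earlier episodes are unexamined. Hence it plays at most $\Lambda$ more episodes than its undelayed counterpart.

Each completed base step can be assigned its own real episode. This is either its accepted search episode, or the restocking episode that supplied the first outcome of its draft. Only the base steps $1,\dots,T$ can therefore affect the first $T$ rounds.

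**Step 2: Exactness.** Give every cell an infinite i.i.d. stack of outcomes. Examined restocking episodes take their outcomes from these stacks in order. Search episodes use separate randomness. Define an *ideal run* in which drafts read the same stacks directly, from the beginning and in order, and so never fail. The undelayed execution agrees with the ideal run until failure.

Condition on the base seed and on all drafts and searches of the ideal run before step $n$. This determines $\pi_n$ and $\mathcal C_n$, and the stack entries not yet read by drafts remain independent with their original laws. Let $P_n$ be the trajectory law of $\pi_n$. Let $\mathcal E_n$ be the set of trajectories that visit a cell outside $\mathcal C_n$, and put $\delta_n=P_n(\mathcal E_n)$.

A finished draft contributes the measure $P_n(\,\cdot\cap\mathcal E_n^c)$. With probability $\delta_n$ the draft aborts, and the search returns a trajectory with law $P_n(\,\cdot\mid\mathcal E_n)$. The two contributions sum to $P_n$. The ideal run is thus a standalone run of the base algorithm.

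Let $U_n$ be the undelayed length of the search at step $n$, with $U_n=0$ if there is no search. Its conditional mean is $\delta_n\cdot(1/\delta_n)=1$ if $\delta_n>0$, and zero otherwise. The undelayed restocking phase of an epoch has regret $2\sum_{m<i\le n}r(\pi_i)$. The expected regret of all undelayed phases through step $T$ is therefore at most

$$
\mathbb E\sum_{n\le T}(U_n+2)\,r(\pi_n)\le3R(T).
\tag{14}
$$

**Step 3: Failure is unlikely.** Fix a cell $z$ and omit it from the notation. Put $g_n:=\sum_{i\le n}P_i(\text{visit }z)$. Let $I_n$ be the number of entries of its stack read by the first $n$ drafts. Let $V_m$ be the number of entries supplied by restocking through the epoch that ends at step $m$.

In the ideal run, the conditional means of the increments of $N_n$ sum to $g_n$, and those of $I_n$ sum to at most $g_n$. In the undelayed execution, each restocking episode is a fresh draw from its mixture, so those of $V_m$ sum to $2g_m$. Apply both parts of (13) to $N$, the upper bound to $I$ and the lower bound to $V$, each in its own filtration. These bounds hold for all cells with probability at least $1-4HSKe^{-\iota}\ge1-1/T$.

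On this event, suppose that $z\in\mathcal C_n$ and that no failure has yet occurred. Since $N_{n-1}\le1.25N_m$,

$$
I_{n-1}\le\frac{1.1}{0.9}\,(1.25N_m+10\iota)+10\iota\le1.53N_m+23\iota,
$$

whereas

$$
V_m\ge\frac{1.8}{1.1}\,(N_m-10\iota)-10\iota\ge1.63N_m-27\iota.
$$

Because $N_m\ge600\iota$, the queue holds $V_m-I_{n-1}\ge10\iota>0$ entries. A draft visits each cell at most once, so it does not fail. Failure therefore contributes at most $HT\cdot(1/T)=H$ to the regret.

**Step 4: Counting phases.** An epoch consisting of the steps $m+1,\dots,n$ ends with a trajectory that visits some $z\notin\mathcal C_n$. There are two possibilities.

- If $N_m(z)<M$, the epoch increases this count by at least one. This happens at most $M$ times for each cell.
- Otherwise $N_n(z)>\frac54N_m(z)\ge\frac54M$. Within $T$ steps, this happens at most $\log_{5/4}T$ times for each cell.

At most $HSK(M+\log_{5/4}T)\le605\,HSK\iota$ epochs therefore end within $T$ steps, and each has two phases. By Step 1, delay adds at most $1210\,HSK\iota\Lambda$ episodes, each with regret at most $H$. Adding this cost and the cost of failure to (14) proves the theorem. ∎
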